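\documentclass[leqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[\sf The price of profiting from correlations]{\sf The price of profiting from correlations: Sharp exponents for adjusted estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{contingency table; known marginal; post-stratification; admissibility; mutual information.}

\begin{abstract}
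Weighting a contingency table to a known column marginal reduces the asymptotic variance of the estimated row marginal, but under independence it adds a mean squared error of order $n^{-2}$. We determine how far this price can be lowered, for i.i.d.\ sampling, tables of fixed size and summed squared error loss. Consider the estimators that realize a fixed share of the variance reduction at a dependent table with $r$ non-null rows and mutual information $\MI$. Their smallest possible worst-case excess risk over the relative frequencies is $\exp\{-(2^{r-1}\MI+o(1))n\}$. The factor $2^{r-1}$ becomes $2^{r-2}$ for the relative excess risk and $1$ for unbiased estimators. It comes from a quantitative version of the admissibility of relative frequencies. For each prescribed exponential price, we construct one estimator that is efficient at all tables above the resulting threshold. Efficiency at all tables is possible exactly when the permitted price is $e^{-o(n)}$.
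\end{abstract}
\maketitle

\section{Introduction}

When one marginal of a contingency table is known from a census or a register, it is common to weight the sample to it. Niebuhr and Trabs (2016) study the resulting estimator $\tilde p$ of the other marginal. They show that its asymptotic covariance matrix $\Gamma$ is never larger than the matrix $\Sigma$ of the relative frequencies $\hat p$, and that the two agree only under independence. Their simulations also show a small loss in the independent case, and they recommend weighting whenever independence cannot be assumed.

The size of this loss is classical. With $J$ columns and $n$ observations, the summed mean squared error of $\tilde p$ under independence exceeds that of $\hat p$ by $((J-1)\tr\Sigma+o(1))/n^2$, cf.\ Stephan (1945) and Holt and Smith (1979). We ask how much of it is unavoidable. Call the largest excess risk of an estimator over $\hat p$, taken over all tables with the known marginal, its \emph{price}. What is the lowest price at which the variance reduction can be had?

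We find the exact exponential rate for tables of fixed size. Let $P$ be a dependent table with $r$ rows of positive probability and mutual information $\MI(P)$. The lowest price of any fixed share in $(0,1)$ of the variance reduction at $P$ is
\[
\exp\big\{-\big(2^{r-1}\MI(P)+o(1)\big)\,n\big\}.
\]
The transition is abrupt, and $P$ need not be known. Given $E>0$, one estimator with price at most $e^{-nE}$ has the limit law of $\tilde p$ at every table with $2^{r-1}\MI(P)>E$. Every estimator with such a price has the limit law of $\hat p$ at every table with $2^{r-1}\MI(P)<E$.

The mutual information is to be expected, since it is the best error exponent of a test of independence. It is indeed the answer for unbiased estimators. The factor $2^{r-1}$ is a boundary effect. An excess risk $\eps$ at the vertices of the probability simplex buys a gain of order $\eps^{1/2}$ on the edges. That gain can be spent on a gain of order $\eps^{1/4}$ on the triangles, and so on. The last gain in the chain pays for the adjustment. Our lower bound shows that no estimator makes better use of the boundary.

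Work on known marginals has mostly concerned first-order efficiency, see Bickel, Ritov and Wellner (1991), Zhang, Brown and Cai (2019) and Xu, Witten and Shojaie (2025). Guarantees of that kind leave an excess risk $o(1/n)$ unspecified. Miratrix, Sekhon and Yu (2013), Liu et al.\ (2024) and Mani et al.\ (2025) analyze particular adjusted estimators in finite samples, with remainders that are polynomial in $1/n$. That no estimator can profit at price zero follows from the admissibility of $\hat p$ in the multinomial model, see Johnson (1971), Alam (1979) and Brown (1981). We are not aware of an earlier quantitative lower bound over all estimators.

Several of our tools are borrowed. Optimizing under a cap on the risk goes back to Hodges and Lehmann (1952), see also Bickel (1983). The lower bound quantifies the stepwise Bayes proof of admissibility and then changes measure, as in Stein's lemma or in Brown and Low (1996). Exponents of the form $2^{-d}$ are familiar from error bounds for degenerate convex inequalities (Wang and Pang (1994), Sturm (2000)). The construction uses a preliminary test (Bancroft (1944)), analyzed by the method of Hoeffding (1965), and a risk identity of the kind behind the ancillarity paradox of Brown (1990).

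Section~\ref{s:one} treats a single categorical variable, and Section~\ref{s:two} gives the main results. Two examples follow in Section~\ref{s:ex} and conclusions in Section~\ref{s:con}. The proofs are collected in Section~\ref{s:proofs}.

\section{One-dimensional distributions}\label{s:one}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $p=(p_1,\dots,p_I)^\top$ on $\{1,\dots,I\}$, where $n\ge I\ge2$. With the unit vectors $e_1,\dots,e_I$, the relative frequencies are $\hat p=n^{-1}\sum_te_{X_t}$. Estimators take values in $\mathbb R^I$ and may be randomized. For the Euclidean norm, the risk and the excess risk of an estimator $\delta$ are
\[
R(\delta,p)=\E\|\delta-p\|^2,\qquad \Delta(\delta,p)=R(\delta,p)-R(\hat p,p).
\]
Let $\pi_k=\pi_k(p)$ be the probability that $X_1,\dots,X_k$ are pairwise distinct. Then $1=\pi_1\ge\pi_2\ge\dots\ge\pi_I$ and $R(\hat p,p)=\pi_2/n$.

\begin{definition}\label{d:safe}
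An estimator $\delta$ is $\eps$-safe of type (a), (b) or (c) on a set of distributions if, throughout this set,
\begin{enumerate}
\item[(a)] $\Delta(\delta,\cdot)\le\eps$,
\item[(b)] $R(\delta,\cdot)\le(1+\eps)R(\hat p,\cdot)$,
\item[(c)] $\delta$ is unbiased and $\Delta(\delta,\cdot)\le\eps$,
\end{enumerate}
respectively. If no set is named, the whole model is meant. According to the type, we put
\begin{equation}\label{kappa}
\kappa_r=2^{r-1}\ \text{ for (a)},\qquad \kappa_r=2^{r-2}\ \text{ for (b)},\qquad \kappa_r=1\ \text{ for (c)},
\end{equation}
and $\eps_r=\eps^{1/\kappa_r}$ for $r=1,\dots,I$.
\end{definition}

By admissibility and strict convexity of the loss, only $\hat p$ is $0$-safe. Our first result says how close to $\hat p$ an $\eps$-safe estimator has to be.

\begin{theorem}\label{t:one}
Let $0<\eps\le1$ and let $\delta$ be $\eps$-safe of one of the three types. Then every count vector $x$ with exactly $r$ non-zero entries satisfies
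\[
\E\big[\|\delta-\hat p\|^2\,\big|\,n\hat p=x\big]\le(48I)^2\Big(n\log\frac{2In}{\eps}\Big)^{2I-2}\,\eps_r .
\]
\end{theorem}

For types (a) and (b), each further category costs a square root. This loss is real. Set $\nu=1$ for type (a) and $\nu=2$ for type (b), so that $\eps_\nu=\eps$ and $\eps_{k+1}^2=\eps_k$. Let $H_k\in\{0,1\}^I$ have $i$-th entry one if and only if $X_1,\dots,X_k$ are pairwise distinct and all different from $i$. We define the small perturbation
\begin{equation}\label{B}
B=\frac1{3I^2n}\sum_{k=\nu}^{I-1}\eps_{k+1}H_k .
\end{equation}

\begin{lemma}\label{l:B}
Let $0<\eps\le1$ and $\alpha_n=(3I^2n^2)^{-1}$. For types (a) and (b) and every $p$,
\[
2\E\langle\hat p-p,B\rangle+3\E\|B\|^2\le\alpha_n\Big(2\eps\pi_\nu-\sum_{r=\nu}^I\eps_r\pi_r\Big).
\]
\end{lemma}

The left-hand side bounds $\Delta(\hat p+B,p)$. So $\hat p+B$ is $\eps$-safe, and it leaves a reserve $\alpha_n\sum_{r\ge\nu}\eps_r\pi_r$ that can be spent on something else.

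\begin{remark}
Spend the reserve on noise: add to $\hat p+B$ a vector with an independent random sign and squared length $\alpha_n\sum_{r\ge\nu}\eps_r\one\{X_1,\dots,X_r\text{ distinct}\}$. The resulting estimator $\delta$ is $\eps$-safe and has $\E\|\delta-\hat p\|^2\ge\alpha_n\eps_r\pi_r$ for $r\ge\nu$. Since $\pi_r>0$ when $p$ has $r$ non-zero entries, the power of $\eps$ in Theorem~\ref{t:one} is optimal for types (a) and (b) and all $r\ge\nu$.
\end{remark}

\section{Contingency tables}\label{s:two}

Now let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ with law $P=(p_{ij})$ on $\{1,\dots,I\}\times\{1,\dots,J\}$, where $I,J\ge2$ are fixed. The column marginal $q=(q_1,\dots,q_J)$ is fixed and known, with $q_{\min}=\min_jq_j>0$. The model consists of all tables with this marginal, including those with zero cells. The target is the row marginal $p$. We write $R(\delta,P)$ and $\Delta(\delta,P)$ as before, and we use Definition~\ref{d:safe} for this model.

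Let $\theta_{ij}=p_{ij}/q_j$, so that $\theta_j=(\theta_{ij})_i$ is the law of $X_1$ given $Y_1=j$. Niebuhr and Trabs (2016, Theorem 3.4) show that the weighted estimator $\tilde p_i=\sum_jq_j\hat p_{ij}/\hat p_{\cdot j}$ has asymptotic covariance $\Gamma=\diag(p)-\sum_jq_j\theta_j\theta_j^\top$, compared with $\Sigma=\diag(p)-pp^\top$ for $\hat p$. The profit at stake is thus $g(P)/n$, where
\[
g(P)=\tr(\Sigma-\Gamma)=\sum_jq_j\|\theta_j-p\|^2 .
\]
We also need
\[
\MI(P)=\sum_{i,j}p_{ij}\log\frac{p_{ij}}{p_iq_j},\qquad r(P)=\#\{i:p_i>0\},
\]
where terms with weight zero are omitted, here and below. Both $g(P)$ and $\MI(P)$ vanish exactly at the independent tables.

We consider prices $e^{-L_n}$ that are smaller than every power of $n$:
\begin{equation}\label{L}
L_n>0,\qquad L_n/\log n\to\infty .
\end{equation}
The lower bound uses safety on the independent tables only.

\begin{theorem}\label{t:lower}
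Fix one of the three types, a sequence satisfying \eqref{L} and $\eta\in(0,1)$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. If $\delta$ is $e^{-L_n}$-safe on the independent tables, then every table $P$ with
\[
n\,\kappa_{r(P)}\MI(P)\le(1-\eta)L_n
\]
satisfies
\[
\E_P\min\{1,\|\delta-\hat p\|\}\le e^{-cL_n}\qquad\text{and}\qquad R(\delta,P)\ge R(\hat p,P)-3e^{-cL_n}.
\]
\end{theorem}

We next construct an estimator that reaches this threshold. It tests for independence and adjusts only if the test rejects. The sample is split within the columns, so that the test, the estimated conditional laws and the column totals are independent of each other.

Fix $\gamma\in(0,1/12]$ and put
\[
m_j=\lfloor(1-2\gamma)nq_j\rfloor,\qquad l_j=\lfloor\gamma nq_j\rfloor,\qquad m=\sum_jm_j,
\]
with $n$ so large that all $l_j\ge1$. We may realize the sample by independent i.i.d.\ sequences $X^{(j)}_1,X^{(j)}_2,\dots$ with laws $\theta_j$, independent of $Y_1,\dots,Y_n$, such that the $t$-th observation in column $j$ lies in row $X^{(j)}_t$. The estimator has three ingredients.

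\emph{The test.} Let $T_{ij}=\#\{t\le m_j:X_t^{(j)}=i\}$. Denote by $\hat r$ the number of non-empty rows of $T$, and by
\[
\Lambda(T)=\sum_{i,j}T_{ij}\log\frac{T_{ij}\,m}{T_{i\cdot}\,m_j}
\]
the log-likelihood ratio for independence. We set $\varphi=1$ if every non-empty row has $T_{i\cdot}\ge\gamma m$ and $\kappa_{\hat r}\Lambda(T)\ge(1+4\gamma)L_n$. Otherwise $\varphi=0$.

\emph{The conditional laws.} Let $\check\theta_j$ be the vector of relative frequencies of $X^{(j)}_t$, $m_j<t\le m_j+l_j$.

\emph{The column imbalance.} Let $N_j$ be the column totals of the whole sample and $\xi_j=N_j/n-q_j$. With $G=\{N_j\ge m_j+l_j\text{ for all }j\}$, put
\[
w_j=\big(\xi_j-\E[\xi_j\,|\,G]\big)\one_G .
\]
The centering constants depend only on known quantities.

The estimator is
\begin{equation}\label{est}
\delta_{n,\gamma}=\hat p+A+B,\qquad A=-\varphi\sum_jw_j\check\theta_j ,
\end{equation}
where $B$ is given by \eqref{B} with $\eps=e^{-L_n}$ for types (a) and (b), and $B=0$ for type (c). The term $A$ is a statistic, because it vanishes outside $G$ and involves only observed values on $G$. Its effect on the risk can be computed exactly.

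\begin{lemma}\label{l:A}
Let $\tau=\Prob(\varphi=1)$, $s^2=\E\|\sum_jw_j\theta_j\|^2$ and $\sigma^2=\E\|\sum_jw_j(\check\theta_j-\theta_j)\|^2$. Then, for every table,
\[
\E A=0,\qquad \E\langle\hat p-p,A\rangle=-\tau s^2,\qquad \E\|A\|^2=\tau(s^2+\sigma^2).
\]
In particular, $\Delta(\hat p+A,P)=\tau(\sigma^2-s^2)$.
\end{lemma}

We shall see that $s^2=(1+o(1))g(P)/n$ and $\sigma^2=O(n^{-2})$. The adjustment can therefore do harm only within distance $O(n^{-1/2})$ of independence. There the test rejects so rarely that the reserve from Lemma~\ref{l:B} covers the loss.

\begin{theorem}\label{t:upper}
Fix one of the three types and a sequence satisfying \eqref{L}. For $\eta>0$, let $\mathcal P_n(\eta)$ be the set of tables whose non-zero row probabilities are at least $\eta$ and which satisfy
\[
n\,\kappa_{r(P)}\MI(P)\ge(1+\eta)L_n .
\]
There are estimators $\delta_n$, equal to $\delta_{n,\gamma_n}$ for large $n$ and suitable $\gamma_n\to0$, with the following properties.
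\begin{enumerate}
\item[(i)] For every $n$, the estimator $\delta_n$ is $e^{-L_n}$-safe on the set of all tables.
\item[(ii)] For every $\eta>0$, uniformly in $P\in\mathcal P_n(\eta)$,
\[
R(\hat p,P)-R(\delta_n,P)=(1+o(1))\,\frac{g(P)}n .
\]
\item[(iii)] If a fixed table belongs to $\mathcal P_n(\eta)$ for some $\eta>0$ and all large $n$, then $\sqrt n(\delta_n-p)\stackrel{\mathcal D}{\to}\mathcal N(0,\Gamma)$.
\end{enumerate}
\end{theorem}

For $L_n=nE$, part (iii) applies to every table with $\kappa_{r(P)}\MI(P)>E$, while Theorem~\ref{t:lower} forces the limit law $\mathcal N(0,\Sigma)$ whenever $\kappa_{r(P)}\MI(P)<E$. The two theorems give the lowest price at a single table.

\begin{corollary}\label{c:price}
Fix one of the three types, a dependent table $P$ and $\rho\in(0,1)$. Let $\Pi_n$ be the infimum of all $\eps>0$ for which some $\eps$-safe estimator $\delta$ satisfies $R(\hat p,P)-R(\delta,P)\ge\rho\,g(P)/n$. Then
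\[
\lim_{n\to\infty}-\frac1n\log\Pi_n=\kappa_{r(P)}\MI(P).
\]
\end{corollary}

They also show how far the price of $\tilde p$ can be lowered if its central limit theorem is to be kept everywhere.

\begin{corollary}\label{c:all}
Fix one of the three types and let $\eps_n\in(0,1]$. There are $\eps_n$-safe estimators $\delta_n$ with $\sqrt n(\delta_n-p)\stackrel{\mathcal D}{\to}\mathcal N(0,\Gamma)$ at every table if and only if $\log(1/\eps_n)=o(n)$.
\end{corollary}

\begin{remark}
The estimator \eqref{est} depends on the order of the observations and need not be a probability vector. Averaging over all orders makes it a function of the observed table. For types (a) and (b), it may then be projected onto the simplex. Neither step increases the risk at any table.
\end{remark}

\section{Two examples}\label{s:ex}

We evaluate the exponent of Corollary~\ref{c:price} in two simulation designs of Niebuhr and Trabs (2016). The first is the $2\times2$ table with uniform marginals, for which we choose the cross-product ratio $9$. Its cells are $3/8$ and $1/8$, and $\MI=\frac34\log3-\log2$. In the second, $X=Y+Z$ with independent $Y,Z\sim Bin(2,1/2)$. Here $\MI$ is the entropy of $X$ minus that of $Z$, which equals $\frac38\log\frac83$. The exponents are
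\[
\begin{array}{l|c|ccc}
&r&\text{(a) absolute}&\text{(b) relative}&\text{(c) unbiased}\\\hline
2\times2\text{ table}&2&0.262&0.131&0.131\\
\text{binomial table}&5&5.885&2.942&0.368
\end{array}
\]
In the second design, the lowest price is $(3/8)^{3n/8+o(n)}$ among unbiased estimators and $(3/8)^{6n+o(n)}$ among all estimators. These are asymptotic statements, and \eqref{est} has not been tuned for small samples.

\section{Conclusions}\label{s:con}

An estimator that profits from a known marginal must lose somewhere, but the loss can be far below the order $n^{-2}$ incurred by weighting. Any price $e^{-o(n)}$ is compatible with efficiency at all tables. An exponentially small price requires giving up the weakly dependent tables, and the quantity $\kappa_{r(P)}\MI(P)$ determines which ones. We have treated tables of fixed size and the trace of the mean squared error matrix. Matching bounds for growing tables, or for safety in the positive semi-definite order, are left open.

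\section{Proofs}\label{s:proofs}

Positive constants $c,C$ may change from line to line and depend only on $I,J,q,\eta$ and $\gamma$. The meaning of ``large $n$'' may also depend on $(L_n)$, but not on the table or the estimator.

\subsection*{Proof of Theorem~\ref{t:one}:}
By sufficiency,
\[
v(x)=\E\big[\|\delta-\hat p\|^2\,\big|\,n\hat p=x\big]\qquad\text{and}\qquad b(x)=\E\big[\delta-\hat p\,\big|\,n\hat p=x\big]
\]
do not depend on $p$. They are finite, and $\|b(x)\|^2\le v(x)$. With the multinomial probabilities $f_p(x)$,
\begin{equation}\label{expand}
\Delta(\delta,p)=\sum_xf_p(x)\big(v(x)+2\langle b(x),x/n-p\rangle\big)\le\eps
\end{equation}
for all three types. Put $\beta=\eps/(2In)$, $\lambda=\log(1/\beta)$ and $K=24I(n\lambda)^{I-1}$. We show by induction on $r$ that $v(x)\le4K^2\eps_r$, which is the assertion.

For $r=1$, take $p=e_i$. This gives $v(ne_i)\le\eps=\eps_1$ for types (a) and (c), and $v(ne_i)=0$ for type (b).

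Now fix $S\subseteq\{1,\dots,I\}$ with $r\ge2$ elements. On the face of the simplex belonging to $S$, consider
\[
\mu(dp)=\prod_{i\in S}p_i^{-1}\,dp,\qquad F=\{p:p_i\ge\beta\text{ for all }i\in S\},
\]
where $dp$ is Lebesgue measure in any $r-1$ of the coordinates. On this face $\prod_ip_i^{-1}=\sum_i\prod_{k\ne i}p_k^{-1}$, so that $\mu(F)\le r\lambda^{r-1}$. We integrate \eqref{expand} over $F$ with respect to $\mu$.

If $x$ has support $S$, then $f_p(x)\mu(dp)$ is the Dirichlet law with parameter $(x_i)_{i\in S}$, multiplied by
\[
\omega(x)=\frac n{\prod_{i\in S}x_i}\ge n^{1-r}.
\]
This law has mean $x/n$. Its marginals are $Beta(x_i,n-x_i)$ laws, whose densities are at most $n$. Hence it gives mass at most $rn\beta\le\eps/2$ to the complement of $F$. Using $2\|x/n-p\|\le3$, we obtain
\begin{align*}
\int_Ff_p(x)\big(v(x)+2\langle b(x),x/n-p\rangle\big)\mu(dp)
&\ge\omega(x)\Big(\frac{v(x)}2-\frac{3\eps}2\sqrt{v(x)}\Big)\\
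&\ge\omega(x)\Big(\frac{v(x)}4-\frac{9\eps^2}4\Big).
\end{align*}
Moreover, $\omega(x)\le2\int_Ff_p(x)\mu(dp)$, so the weights $\omega(x)$ sum to at most $2\mu(F)$.

Let $b_*$ be the maximum of $\|b(x)\|$ over the $x$ whose support is a proper subset of $S$. Together, these $x$ contribute at least $-3b_*\mu(F)$ to the integral. All other $x$ have probability zero on the face. Consequently,
\[
\frac14\sum_{x\text{ with support }S}\omega(x)v(x)\le\mu(F)\Big(\eps+\frac92\eps^2+3b_*\Big)\le6\mu(F)(\eps+b_*),
\]
and $v(x)\le K(\eps+b_*)$ for every $x$ with support $S$.

For types (a) and (b), the sequence $\eps_k$ is non-decreasing, and the induction hypothesis gives $b_*\le2K\sqrt{\eps_{r-1}}=2K\eps_r$. For type (c), completeness of the multinomial family gives $b_*=0$. Since $\eps\le\eps_r$ for $r\ge2$, we conclude that $v(x)\le K(1+2K)\eps_r\le4K^2\eps_r$.\qed

\subsection*{Proof of Lemma~\ref{l:B}:}
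Write $H_{k,i}$ for the entries of $H_k$. If $H_{k,i}=1$, none of the first $k$ observations equals $i$. The other observations are independent of $H_k$. Therefore
\[
\E\langle\hat p-p,H_k\rangle=-\frac kn\sum_ip_i\,\E H_{k,i}=-\frac kn\pi_{k+1},
\]
and so $2\E\langle\hat p-p,B\rangle\le-2\alpha_n\sum_{r=\nu+1}^I\eps_r\pi_r$. From $\E\|H_k\|^2\le I\pi_k$, the Cauchy--Schwarz inequality and $\eps_{k+1}^2=\eps_k$, we get
\[
3\E\|B\|^2\le\frac{3I^2}{9I^4n^2}\sum_{k=\nu}^{I-1}\eps_{k+1}^2\pi_k\le\alpha_n\sum_{r=\nu}^I\eps_r\pi_r .
\]
Adding the two bounds and using $\eps_\nu=\eps$ proves the lemma.\qed

\subsection*{Proof of Theorem~\ref{t:lower}:}
Let $Q=(p_iq_j)$ be the independent table with the same marginals as $P$, and let $\ell=\log(dP/dQ)$. The density $dP/dQ$ is at most $1/q_{\min}$. On $[0,1/q_{\min}]$ we have $z\log^2z\le C(z\log z-z+1)$, since the ratio of the two sides extends continuously to $z=0$ and $z=1$. Integration with respect to $Q$ gives
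\begin{equation}\label{moments}
\E_P\ell=\MI(P),\qquad \E_P\ell^2\le C\MI(P).
\end{equation}

On the independent tables, $Y_1,\dots,Y_n$ have a fixed law and are independent of $X_1,\dots,X_n$. There $\delta$ is a randomized estimator in the sense of Section~\ref{s:one}. Put $L'=L_n/\kappa_{r(P)}\ge2^{1-I}L_n$. By \eqref{L}, the prefactor in Theorem~\ref{t:one} is $e^{o(L_n)}$. Under $Q$ at most $r(P)$ rows are observed. Hence, for large $n$,
\[
\E_Q\|\delta-\hat p\|^2\le e^{-(1-\eta/4)L'}.
\]
Let $\Omega$ be the event that $\sum_t\ell(X_t,Y_t)\le(1-\eta/2)L'$. A change of measure yields
\[
\E_P\big[\|\delta-\hat p\|^2\one_\Omega\big]\le e^{(1-\eta/2)L'}\,\E_Q\|\delta-\hat p\|^2\le e^{-\eta L'/4}.
\]

For $0<h\le1$ we have $e^{h\ell}\le1+h\ell+h^2\ell^2/(2q_{\min})$. By \eqref{moments}, it follows that $\E_Pe^{h\ell}\le\exp\{h(1+Ch)\MI(P)\}$. Fix $h$ with $Ch\le\eta/4$. Since $n\MI(P)\le(1-\eta)L'$, Markov's inequality gives
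\[
\Prob_P(\Omega^c)\le\exp\big\{-h(1-\eta/2)L'+h(1+\eta/4)(1-\eta)L'\big\}\le e^{-h\eta L'/4}.
\]
Thus $\E_P\min\{1,\|\delta-\hat p\|\}\le e^{-\eta L'/8}+e^{-h\eta L'/4}$, which proves the first assertion. The second follows from $\|\hat p-p\|\le\sqrt2$, because
\[
\|\hat p-p\|^2-\|\delta-p\|^2\le\min\big\{2,\,2\sqrt2\,\|\delta-\hat p\|\big\}\le3\min\{1,\|\delta-\hat p\|\}.
\]
\qed

\subsection*{Proof of Lemma~\ref{l:A}:}
The three objects $\varphi$, $(\check\theta_j)_j$ and $(N_j)_j$ are independent, and we have $\E w_j=0$ and $\E\check\theta_j=\theta_j$. This gives the formulas for $\E A$ and $\E\|A\|^2$. For the remaining one, note that $A=0$ outside $G$, while on $G$
\[
\hat p-p=\sum_j\xi_j\theta_j+\frac1n\sum_j\sum_{t\le m_j+l_j}\big(e_{X_t^{(j)}}-\theta_j\big)+\frac1n\sum_j\sum_{m_j+l_j<t\le N_j}\big(e_{X_t^{(j)}}-\theta_j\big).
\]
The second term, $\varphi$ and $(\check\theta_j)_j$ are jointly independent of the centered vector $w$. So the inner product of the second term with $A$ has mean zero. The third term is centered given $A$ and the column totals, so it contributes zero as well. Finally, $\E[\xi_jw_k]=\E[w_jw_k]$, because $w_k$ is centered and vanishes outside $G$. The first term therefore contributes $-\tau\sum_{j,k}\E[w_jw_k]\langle\theta_j,\theta_k\rangle=-\tau s^2$.\qed

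\subsection*{Proof of Theorem~\ref{t:upper}:}
In Steps 1 to 4 we fix $\eta\in(0,1]$ and study $\delta_{n,\gamma}$ with $\gamma=\eta/12$. We write $\eps=e^{-L_n}$ and $g=g(P)$.

\emph{Step 1: the sizes of $s^2$ and $\sigma^2$.} Hoeffding's inequality gives $\Prob(G^c)\le Je^{-cn}$. Since $\xi$ is bounded and centered, this implies
\begin{equation}\label{wxi}
\E\|w-\xi\|^2\le Ce^{-cn}.
\end{equation}
As $\sum_jw_j=0$, we may replace $\theta_j$ by $\theta_j-p$ in the definition of $s^2$. Also, $\E\|\sum_j\xi_j(\theta_j-p)\|^2=g/n$. Hence $|s-\sqrt{g/n}|\le Ce^{-cn}\sqrt g$. Uniformly over all tables, we obtain
\begin{equation}\label{sizes}
s^2=(1+o(1))\frac gn,\qquad \sigma^2\le\sum_j\frac{\E w_j^2}{l_j}\le\frac C{n^2}.
\end{equation}

\emph{Step 2: the test rarely rejects where adjusting could do harm.} We claim that, for large $n$,
\begin{equation}\label{level}
s^2\le3\sigma^2\quad\Longrightarrow\quad\tau\le\frac1n\sum_{r=2}^I\eps_r\pi_r(p).
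\end{equation}
For a value $t$ of $T$ with positive probability, put
\[
D(t)=\sum_{i,j}t_{ij}\log\frac{t_{ij}}{m_j\theta_{ij}},\qquad
V(t)=\sum_it_{i\cdot}\log\frac{t_{i\cdot}}{mp_i},\qquad
Z(t)=\sum_{i,j}t_{ij}\log\frac{\theta_{ij}}{p_i}.
\]
The quantities $D$ and $V$ are non-negative, being weighted sums of Kullback--Leibler divergences, and
\begin{equation}\label{ident}
D=\Lambda+V-Z,\qquad \Prob(T=t)\le e^{-D(t)}.
\end{equation}
The inequality holds because $e^{-D(t)}$ is the ratio of $\Prob(T=t)$ to the probability of the same event under the conditional laws $(t_{ij}/m_j)_i$.

Assume $s^2\le3\sigma^2$. By \eqref{sizes} we have $g\le C/n$, so $|\theta_{ij}-p_i|\le Cn^{-1/2}$ for all $i,j$. Let $t$ be a value of positive probability at which $\varphi=1$. Denote the set of its non-empty rows by $S$, and put $r=|S|$ and $u=\min_{i\in S}p_i>0$. Then $r\ge2$, since $\Lambda(t)>0$, and $\pi_r(p)\ge u^I$. Fix $u_0\in(0,q_{\min}]$ with $2u_0^{\gamma/2}q_{\min}^{-\gamma}\le1/I$. We distinguish two cases.

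Suppose first that $u<u_0$. A row $i\in S$ with $p_i=u$ is hit at least $\gamma m$ times, although $\theta_{ij}\le u/q_{\min}$ for all $j$. A union bound over the positions of the hits gives, for large $n$,
\[
\Prob(T=t)\le2^m(u/q_{\min})^{\gamma m}\le u^{\gamma m/2}I^{-m}\le\pi_r(p)\,e^{-\Lambda(t)}.
\]
In the last step we used that $\Lambda(t)/m$ is the mutual information of $t/m$, and hence at most $\log I$.

Suppose now that $u\ge u_0$. By Pinsker's inequality and $|m_j-mq_j|\le J$,
\[
\sum_{i,j}|t_{ij}-t_{i\cdot}q_j|\le\sqrt{2m\Lambda(t)}+J^2 .
\]
Using $\log z\le z-1$ and $\sum_jq_j(\theta_{ij}-p_i)=0$, we find
\[
Z(t)\le\sum_{i\in S}\sum_j(t_{ij}-t_{i\cdot}q_j)\frac{\theta_{ij}-p_i}{p_i}\le C\big(\sqrt{\Lambda(t)}+1\big).
\]
Since $\Lambda(t)\ge2^{1-I}L_n\to\infty$, this is at most $\gamma\Lambda(t)$ for large $n$. By \eqref{ident} we get $D(t)\ge(1-\gamma)\Lambda(t)$. In this case also $\pi_r(p)\ge u_0^I$.

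In both cases,
\[
\Prob(T=t)\le C\pi_r(p)\,e^{-(1-\gamma)\Lambda(t)}\le C\pi_r(p)\,\eps_r\,e^{-2\gamma L_n/\kappa_r},
\]
by the definition of $\varphi$ and $(1-\gamma)(1+4\gamma)\ge1+2\gamma$. There are at most $(n+1)^{IJ}$ values of $t$. Summing over them and using \eqref{L} proves \eqref{level}.

\emph{Step 3: safety.} By \eqref{sizes} and \eqref{level}, for large $n$ and every table,
\begin{equation}\label{harm}
\tau\max\{3\sigma^2-s^2,0\}\le\frac C{n^3}\sum_{r=2}^I\eps_r\pi_r\le\alpha_n\sum_{r=2}^I\eps_r\pi_r .
\end{equation}
For types (a) and (b), combine $\|A+B\|^2\le\frac32\|A\|^2+3\|B\|^2$ with Lemmas~\ref{l:B} and~\ref{l:A}. Since $\nu\le2$, we obtain
\[
\Delta(\delta_{n,\gamma},P)\le\frac\tau2(3\sigma^2-s^2)+\alpha_n\Big(2\eps\pi_\nu-\sum_{r=\nu}^I\eps_r\pi_r\Big)\le2\alpha_n\eps\pi_\nu\le\frac{\eps\pi_\nu}n .
\]
The right-hand side is at most $\eps$ for $\nu=1$, and it equals $\eps R(\hat p,P)$ for $\nu=2$. For type (c), the estimator is unbiased by Lemma~\ref{l:A}, and \eqref{harm} gives $\Delta(\delta_{n,\gamma},P)=\tau(\sigma^2-s^2)\le\alpha_nI\eps\le\eps$.

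\emph{Step 4: the profit.} Let $P\in\mathcal P_n(\eta)$. All limits in this step are uniform in $P$. Note that $n\MI(P)\ge2^{1-I}L_n\to\infty$.

We have $\E T_{i\cdot}=mp_i+O(1)$ and $\Var(T_{i\cdot})\le m$. So, with probability tending to one, $\hat r=r(P)$ and every non-empty row has $T_{i\cdot}\ge\gamma m$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence also gives $\E V(T)\le C$. Next, $(1-3\gamma)nq_j\le m_j\le nq_j$ for large $n$. Together with \eqref{moments}, this yields
\[
\E Z(T)=\sum_jm_j\sum_i\theta_{ij}\log\frac{\theta_{ij}}{p_i}\ge(1-3\gamma)n\MI(P),\qquad \Var Z(T)\le Cn\MI(P).
\]
By \eqref{ident} we have $\Lambda\ge Z-V$. The inequalities of Chebyshev and Markov now show that $\Lambda(T)\ge(1-4\gamma)n\MI(P)$ with probability tending to one. Since $(1-4\gamma)(1+\eta)\ge1+4\gamma$, it follows that $\tau\to1$.

The $\chi^2$-bound further gives $\MI(P)\le g/\eta$, so that $ng\to\infty$. Moreover, $\|A\|\le2$ and $\|B\|\le Ce^{-2^{1-I}L_n}=o(n^{-2})$. Lemma~\ref{l:A} and \eqref{sizes} thus imply
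\begin{equation}\label{profit}
-\Delta(\delta_{n,\gamma},P)=\tau(s^2-\sigma^2)+o(n^{-2})=(1+o(1))\frac gn .
\end{equation}
Finally, consider
\[
p^\circ=\hat p-\sum_j\xi_j\theta_j=p+\frac1n\sum_{t=1}^n\big(e_{X_t}-\theta_{Y_t}\big).
\]
The summands on the right are i.i.d.\ and centered, with covariance matrix $\Gamma$. We have $\E\|A+\sum_jw_j\theta_j\|^2=\tau\sigma^2+(1-\tau)s^2=o(1/n)$. With \eqref{wxi} and the bound on $B$, this gives
\begin{equation}\label{equiv}
n\,\E\|\delta_{n,\gamma}-p^\circ\|^2\to0 .
\end{equation}

\emph{Step 5: the choice of $\gamma_n$.} Apply the previous steps with $\eta=1/k$, $k=1,2,\dots$. Choose $n_1<n_2<\cdots$ such that the following holds for $n\ge n_k$: the estimator $\delta_{n,1/(12k)}$ is $e^{-L_n}$-safe, and on $\mathcal P_n(1/k)$ both the relative error in \eqref{profit} and the left-hand side of \eqref{equiv} are at most $1/k$. Put $\delta_n=\delta_{n,1/(12k)}$ for $n_k\le n<n_{k+1}$, and $\delta_n=\hat p$ for $n<n_1$. Then (i) holds. Since $\mathcal P_n(\eta)\subseteq\mathcal P_n(1/k)$ whenever $1/k\le\eta$, we obtain (ii). Part (iii) follows in the same way from \eqref{equiv} and the central limit theorem for $p^\circ$.\qed

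\subsection*{Proof of Corollary~\ref{c:price}:}
Put $E_0=\kappa_{r(P)}\MI(P)>0$ and $L_n=nE$. If $0<E<E_0$, then $P\in\mathcal P_n(\eta)$ for some $\eta>0$ and all $n$. Theorem~\ref{t:upper} gives $\Pi_n\le e^{-nE}$ eventually. If $E>E_0$, Theorem~\ref{t:lower} bounds the profit at $P$ of every $e^{-nE}$-safe estimator by $3e^{-cnE}$. This is eventually smaller than $\rho\,g(P)/n$, and then $\Pi_n\ge e^{-nE}$.\qed

\subsection*{Proof of Corollary~\ref{c:all}:}
If $\log(1/\eps_n)=o(n)$, apply Theorem~\ref{t:upper} with $L_n=\max\{\log(1/\eps_n),\sqrt n\}$. Its part (iii) covers every dependent table. At an independent table, Theorem~\ref{t:lower} shows that $\sqrt n(\delta_n-\hat p)\to0$ in probability, and there $\Sigma=\Gamma$.

Otherwise, there is an $E>0$ with $\eps_n\le e^{-nE}$ along a subsequence. Choose a table with $0<2^{I-1}\MI(P)<E$. By Theorem~\ref{t:lower}, any $\eps_n$-safe estimators satisfy $\sqrt n(\delta_n-p)\stackrel{\mathcal D}{\to}\mathcal N(0,\Sigma)$ along that subsequence. Since $g(P)>0$, we have $\Sigma\ne\Gamma$.\qed

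\end{document}
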